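# Sparse Vector for Between Thresholds Needs No Gap under Real Laplace Noise

Claude

*Autonomous unpublished manuscript*

*With nearly matching bounds on the gap for integer noise*

## Abstract

Sparse Vector for Between Thresholds reports the first $M$ adaptively chosen $1$-sensitive queries whose noisy answers fall in a noisy copy of an interval $[a,b]$. The $(\epsilon,\delta)$-privacy theorem of Barthe et al., for $\epsilon,\delta\in(0,1)$, assumes a gap $b-a$ that grows like $\sqrt M\log M$. We ask how much of this gap is needed.

With real Laplace noise, none is. For every $a\le b$ the program satisfies both pure and concentrated differential privacy, and for $\delta\le1/4$ the original guarantee holds with six times less query noise. With integer noise and the original calibration, a gap of $\frac4\epsilon(L-5\sqrt{ML})$ suffices, where $L=\ln(2/\delta)$. For streams of unbounded length, a gap of $\frac4\epsilon(L-18\sqrt{ML}-\ln(150/\epsilon^2))$ is necessary. For both kinds of noise we also find the exact limit of the privacy curve as $M\to\infty$, with fixed threshold noise and query noise of order $\sqrt M$.

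## 1. Introduction

Differential privacy [9] limits what the output of a computation can reveal about one individual. The Sparse Vector technique [10] lets an analyst screen a long stream of queries while paying only for the few that pass a test. In the variant of Bun, Steinke and Ullman [5], the test asks whether the answer lies between two thresholds. Barthe et al. [1] study a version, $\mathsf{ASV}_{\mathrm{bt}}$, that accepts up to $M$ queries and perturbs the thresholds only once.

Both analyses compare two runs by moving each threshold inward by one unit. This is expensive when the interval is narrow, so both assume that the thresholds are far apart. The target-charging technique of Cohen and Lyu [7] avoids the assumption, but it makes no use of the threshold noise. It therefore needs query noise of order at least $\ln(1/\delta)/\epsilon$, even for $M=1$, and it cannot give $\delta=0$.

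We move the thresholds at a speed that depends on the width of the interval and vanishes when the interval closes. Our results are the following.

- **Real noise.** For every gap, $\mathsf{ASV}_{\mathrm{bt}}$ satisfies pure and concentrated differential privacy, with bounds independent of the stream length (§6.1). The pure bound is exact at gap zero (§7.2).
- **Integer noise.** For the program and calibration of [1], we remove the term of the gap condition that grows with $M$ (§6.2). The remaining term is asymptotically necessary, including its constant, as $\delta\to0$ with $M$ and $\epsilon$ fixed (§7.1).
- **Many accepted queries.** With fixed threshold noise and query noise of order $\sqrt M$, we compute the limiting privacy curve as a function of the gap. In this regime a wider gap makes privacy *worse* (§7.3).

We state the main theorem in §2, fix conventions in §3, and develop the tools in §4 and §5. Earlier work is discussed in §8.

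## 2. Motivating example

A program is *$(\epsilon,\delta)$-differentially private* if its output laws $P,Q$ on any two adjacent databases satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$. The case $\delta=0$ is *pure* $\epsilon$-differential privacy.

Here is the program of [1], with the two noise rates $\tau,\lambda>0$ left as parameters.

```
ASV_bt(a, b, M, N, d) :=
  i ← 0;  l ← [];
  u ←$ Lap_τ(0);
  A ← a − u;  B ← b + u;
  while i < N ∧ |l| < M do
    q ← Adversary(l);
    S ←$ Lap_λ(q(d));
    if A ≤ S ≤ B then l ← i :: l;
    i ← i + 1;
  return l
```

In the *real version*, $\mathrm{Lap}_\lambda(x)$ adds to $x$ a noise with density $\frac\lambda2e^{-\lambda|\nu|}$, as in [5]. In the *integer version*, used in [1], the noise has mass $\tanh(\lambda/2)e^{-\lambda|\nu|}$ at $\nu\in\mathbb Z$, and $a$, $b$ and all answers are integers.

Throughout, $a\le b$, $M\ge1$, and every query is $1$-sensitive: its answers on adjacent databases differ by at most $1$. We call $\mathsf{ASV}_{\mathrm{bt}}$ private if it is private for every $N$, every adjacency relation, and every stateful adversary that asks such queries.

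For $\epsilon,\delta\in(0,1)$ put
$$L=\ln(2/\delta),\qquad \epsilon'=\frac{\epsilon}{4\sqrt{2ML}} .$$
The main theorem of [1] states that the integer version with $\tau=\epsilon/2$ and $\lambda=\epsilon'/3$ is $(\epsilon,\delta)$-differentially private when
$$b-a\ \ge\ \frac6{\epsilon'}\ln\frac4{\epsilon'}+\frac{4L}{\epsilon}.\tag{1}$$

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\tau=\epsilon/2$.*

**(a)** *For every $a\le b$, the real version is $\epsilon$-differentially private if $\lambda\le\epsilon/(4M)$, and $(\epsilon,\delta)$-differentially private if $\lambda\le\min\{2\epsilon',\epsilon/4\}$.*

**(b)** *The integer version with $\lambda=\epsilon'/3$ is $(\epsilon,\delta)$-differentially private if*
$$b-a\ \ge\ \frac4\epsilon\Big(L-5\sqrt{ML}\Big),$$
*and hence for every $a\le b$ when $\delta\ge2e^{-25M}$. It is not $(\epsilon,\delta)$-differentially private if*
$$b-a\ <\ \frac4\epsilon\Big(L-18\sqrt{ML}-\ln\frac{150}{\epsilon^2}\Big).$$

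The minimum in (a) equals $2\epsilon'$ whenever $\delta\le1/4$. For example, take $\epsilon=1/2$, $\delta=10^{-6}$ and $M=100$. The theorem of [1] asks for a gap above $19{,}000$ and query noise of scale about $1{,}293$. Part (b) allows gap $0$ with the same noise, and part (a) allows gap $0$ with scale $216$.

The proof of (a) has three ingredients:

- a comparison between moving a query answer and resizing the interval;
- an integration by parts in the threshold noise, which bounds the total influence of the rejected queries for every output;
- a composition argument along a path that joins the two runs.

## 3. Background

### 3.1 Transcripts

We call $[A,B]$ the *window*. An iteration is a *hit* if $S\in[A,B]$ and a *miss* otherwise. The *transcript* $\omega$ lists the bits $\omega_i$, with $\omega_i=1$ for a hit. It carries the same information as $l$ and ranges over a finite set.

For upper bounds we may take the adversary to be deterministic, because all our privacy bounds are preserved by mixing over data-independent coins. Each query is then a function of the preceding bits. We write $P,Q$ for the transcript laws on adjacent databases $d,d'$, and $P^u,Q^u$ for these laws given $u$.

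### 3.2 Concentrated privacy and Gaussian limits

For $\alpha>1$ let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_\omega P(\omega)^\alpha Q(\omega)^{1-\alpha}$. A program is *$\rho$-zCDP* if $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$ and all adjacent databases. By [4, Proposition 1.3], it is then
$$\big(\rho+2\sqrt{\rho\ln(1/\delta)},\ \delta\big)\text{-differentially private for every }\delta\in(0,1).\tag{2}$$

If $Z=\ln(P/Q)$, then $\sup_E\big(P(E)-e^\epsilon Q(E)\big)=\mathbb E_P(1-e^{\epsilon-Z})_+$. For $Z\sim\mathcal N(\mu^2/2,\mu^2)$ this expectation is the Gaussian privacy curve [3]
$$\delta_\mu(\epsilon)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big),$$
where $\Phi$ is the standard normal distribution function.

In §7.3 we use the martingale central limit theorem [11, §3.2]. Consider a sequence of finite martingales started at $0$, whose increments are bounded by constants tending to $0$. If the sums of conditional variances converge in probability to a constant $\sigma^2$, then the final values converge in law to $\mathcal N(0,\sigma^2)$.

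## 4. Interval tests

Write $X=\lambda\big(q(d)-\frac{a+b}2\big)$ for the rescaled answer. In the real version, write $H=\lambda(B-A)/2$ for the rescaled half-width. The hit probability is $0$ when $H\le0$. For $H>0$, integrating the Laplace density gives
$$p(H,X)=\begin{cases}e^{-|X|}\sinh H,&|X|\ge H,\\ 1-e^{-H}\cosh X,&|X|\le H.\end{cases}\tag{3}$$
On $H>0$ this function takes values in $(0,1)$ and is $C^1$, with both partial derivatives bounded by $1$ in absolute value.

The next lemma says that resizing the window at speed $\tanh H$ compensates for any unit-speed movement of the answer, and changes $\ln p$ at rate at most $1$.

**Lemma 2.** *For $H>0$ let $g=\tanh(H)\,\partial_Hp$. Then*
$$|\partial_Xp|\ \le\ g\ =\ \min\{\,p,\ \tanh(H)(1-p)\,\}.$$

*Proof.* The ratio $p/(1-p)$ decreases in $|X|$ and equals $\tanh H$ at $|X|=H$. So the minimum is $p$ for $|X|\ge H$, and it is $\tanh(H)(1-p)$ for $|X|\le H$. In the first region (3) gives $g=p=|\partial_Xp|$. In the second it gives $g=\tanh(H)(1-p)$ and $|\partial_Xp|=\tanh(|X|)(1-p)$. ∎

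In the integer version put $H=\lambda(B-A+1)/2$, so that the window is nonempty exactly when $H>0$. The noise satisfies $\Pr[\nu\ge k]=e^{-\lambda k}/(1+e^{-\lambda})$ for integers $k\ge0$. Hence, for $H>0$,
$$p=\frac{e^{-|X|}\sinh H}{\cosh(\lambda/2)}\quad\text{if }|X|\ge H+\tfrac\lambda2,\qquad 1-p=\frac{e^{-H}\cosh X}{\cosh(\lambda/2)}\quad\text{if }|X|\le H+\tfrac\lambda2.\tag{4}$$

**Lemma 3.** *In either version, fix a window with $H>0$. Let $p,p'$ be the hit probabilities of two answers that differ by at most $1$. Let $z$ equal $\ln\frac p{p'}$ with probability $p$, and $\ln\frac{1-p}{1-p'}$ otherwise. Then*
$$|z|\le\lambda,\qquad \mathbb E e^{-z}=1,\qquad \mathbb Ez^2\le\lambda^2p\,\big(1+e^{2\lambda}\tanh(H+\lambda/2)\big).$$

The calculation is in the appendix.

## 5. Advanced composition along a path

We will join the two runs by a path of distributions and control the derivative of the log-likelihood. The following lemma turns such control into concentrated privacy. It is an infinitesimal form of group privacy for zCDP [4].

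**Lemma 4.** *Let $(P_t)_{t\in[0,1]}$ be a $C^1$ path of strictly positive distributions on a finite set, and let $U_t=\frac{d}{dt}\ln P_t$. Suppose that $\mathbb E_{P_t}e^{rU_t}\le e^{\rho r^2}$ for all $t$ and all real $r$. Then $D_\alpha(P_0\|P_1)\le\alpha\rho$ for every $\alpha>1$.*

*Proof.* Let $\xi$ be the distribution proportional to $P_0^\alpha P_1^{1-\alpha}$, and let $k(t)=\mathrm{KL}(\xi\|P_t)$. Then $k'=-\mathbb E_\xi U_t$. Jensen's inequality gives
$$r\,\mathbb E_\xi U_t-k(t)=\mathbb E_\xi\ln\frac{e^{rU_t}P_t}{\xi}\le\rho r^2$$
for every $r$, so $|k'|\le2\sqrt{\rho k}$. Differentiating $\sqrt{k+\eta}$ and letting $\eta\downarrow0$, we get $\sqrt{k(1)}\le x+\sqrt\rho$, where $x=\sqrt{k(0)}$. By the definition of $\xi$,
$$(\alpha-1)D_\alpha(P_0\|P_1)=(\alpha-1)k(1)-\alpha k(0)\le(\alpha-1)(x+\sqrt\rho)^2-\alpha x^2 .$$
The right side is largest at $x=(\alpha-1)\sqrt\rho$, where it equals $\alpha(\alpha-1)\rho$. ∎

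The exponential moment will come from a one-step inequality in which only hits are charged. The offset $\theta$ is later paid for by the threshold noise.

**Lemma 5.** *Let $\beta\in(0,1]$ and $s>0$. There exist $\theta\in[0,s^2/2]$ and $c\in[0,(1+\beta)s^2/2]$ such that*
$$p\,e^{yg/p-c}+(1-p)\,e^{-yg/(1-p)}\le1$$
*whenever $0<g\le\min\{p,\beta(1-p)\}$ and $|y-\theta|\le s$.*

*Proof.* Let $f(x)=\ln(\sinh(x)/x)$, so that $0\le f'(x)=\coth x-1/x\le x/3$ for $x>0$. Define $\theta$ and $c$ by
$$\beta\theta=f((1+\beta)s)-f(s),\qquad c-\theta=f((1+\beta)s)-f(\beta s).$$
Then $0\le\theta\le(2+\beta)s^2/6$ and $0\le c-\theta\le(1+2\beta)s^2/6$, which gives the stated ranges.

The function $K(y)=\beta e^{y-c}+e^{-\beta y}$ is convex, and
$$K(\theta\pm s)=(1+\beta)\,\frac{e^{\pm s}\sinh(\beta s)+e^{\mp\beta s}\sinh s}{\sinh((1+\beta)s)}=1+\beta .$$
So $K(y)\le1+\beta$ for $|y-\theta|\le s$.

Put $r_1=g/p\le1$ and $r_0=g/(1-p)\le\beta$. We have $yr_1-c\le(y-c)r_1$. For each real $v$, the map $r\mapsto(e^{vr}-1)/r$ is nondecreasing on $r>0$. Therefore the left side of the claim, minus $1$, is
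$$g\left[\frac{e^{yr_1-c}-1}{r_1}+\frac{e^{-yr_0}-1}{r_0}\right]\le g\left[e^{y-c}-1+\frac{e^{-\beta y}-1}{\beta}\right]=\frac g\beta\big(K(y)-1-\beta\big)\le0.\qquad∎$$

For the integer version we also need a bound that does not use the threshold noise. Up to constants this is target charging [7]. The appendix gives a direct proof with the constants that we need.

**Lemma 6.** *Suppose $7\lambda\le s\le1/2$. For every $u$, every $\epsilon_1>0$ and every event $E$,*
$$P^u(E)\le e^{\epsilon_1}Q^u(E)+\exp\big(4s^2M-s\epsilon_1/\lambda\big).$$

## 6. Proving privacy for $\mathsf{ASV}_{\mathrm{bt}}$

### 6.1 Real noise

We prove a statement for arbitrary noise rates. Put
$$H_0=\frac{\lambda(b-a)}2,\qquad\kappa=\frac\tau\lambda,\qquad \gamma=\max_{0\le y\le\tanh H_0}\big(1+\kappa y-y^2\big).$$
Thus $1\le\gamma\le1+\kappa$. Moreover $\gamma=1$ if $a=b$, and $\gamma\le\kappa$ if $\tau\ge2\lambda$.

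**Theorem 7.** *For all $\tau,\lambda>0$ and $a\le b$, the real version of $\mathsf{ASV}_{\mathrm{bt}}$ is*

1. *$(2M+\gamma)\lambda$-differentially private;*
2. *$\frac12(2M+\gamma)\lambda^2$-zCDP;*
3. *$\big(\rho+2\sqrt{\rho\ln(2/\delta)},\,\delta\big)$-differentially private for every $\delta\in(0,1)$, where*
$$\rho=\tfrac12\big((1+\beta)M+\gamma\big)\lambda^2,\qquad\beta=\tanh\big(H_0+\kappa^{-1}\ln(1/\delta)\big).$$

*Proof.* Fix $\bar H\in(H_0,\infty]$, let $\beta=\tanh\bar H\in(0,1]$, and condition the program on $H\le\bar H$. The conditional density $\pi$ of $H$ is proportional to $e^{-\kappa|H-H_0|}$ on $(-\infty,\bar H]$.

**Interpolation.** For $t\in[0,1]$, let $P_t$ be the transcript law when each query $q$ is given the answer $(1-t)q(d)+tq(d')$. Let $\mathbb E_t$ denote expectation over $(H,\omega)$ in this run. Then
$$P_t(\omega)=\int\pi(H)\,\Lambda\,dH,\qquad \Lambda=\prod_{i:\,\omega_i=1}p_i\prod_{i:\,\omega_i=0}(1-p_i).$$
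Here $p_i=p(H,X_i)$, where $X_i$ depends only on $t$ and the earlier bits, and $|\partial_tX_i|\le\lambda$. Each $P_t(\omega)$ is positive, since $H>0$ has positive probability. It is $C^1$ in $t$ by dominated convergence.

For $H>0$ let $g_i$ be as in Lemma 2. That lemma lets us write $\partial_tp_i=\lambda\sigma_ig_i$ with $|\sigma_i|\le1$, where $\sigma_i$ depends only on $H$, $t$ and the earlier bits. Define
$$Y_i=\frac{g_i}{p_i}\ \text{ on a hit},\qquad Y_i=-\frac{g_i}{1-p_i}\ \text{ on a miss}.$$
For $H\le0$ put $Y_i=\sigma_i=0$. Then $\partial_t\Lambda=\lambda\Lambda\sum_i\sigma_iY_i$, and so
$$U_t(\omega):=\frac d{dt}\ln P_t(\omega)=\lambda\,\mathbb E_t\Big[\sum_i\sigma_iY_i\ \Big|\ \omega\Big].\tag{5}$$

**The threshold noise.** We claim that every transcript satisfies
$$\mathbb E_t\Big[\sum_iY_i\ \Big|\ \omega\Big]\ge-\gamma.\tag{6}$$
For $H>0$ we have $\Lambda\sum_iY_i=\tanh(H)\,\partial_H\Lambda$. Integration by parts gives
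$$P_t(\omega)\,\mathbb E_t\Big[\sum_iY_i\ \Big|\ \omega\Big]=\int_0^{\bar H}\pi\tanh(H)\,\partial_H\Lambda\,dH\ \ge\ -\int_0^{\bar H}(\pi\tanh)'\,\Lambda\,dH .$$
The boundary term at $\bar H$ is nonnegative. The one at $0$ vanishes because $\tanh0=0$, which is why no gap is needed.

With $y=\tanh H$, the derivative $(\pi\tanh)'$ equals $\pi\cdot(1+\kappa y-y^2)$ for $0<H<H_0$, and $\pi\cdot(1-\kappa y-y^2)$ for $H>H_0$. Both are at most $\gamma\pi$. Since $\int_0^{\bar H}\pi\Lambda\,dH\le P_t(\omega)$, the claim follows.

**Pure privacy.** By Lemma 2, $Y_i\le1$ on a hit. Hence
$$\sum_i|Y_i|=2\sum_{\text{hits}}Y_i-\sum_iY_i\le2M-\sum_iY_i .$$
By (5) and (6), $|U_t(\omega)|\le(2M+\gamma)\lambda$. Taking $\bar H=\infty$ and integrating over $t$ proves part 1.

**The loop.** Fix a real $r\neq0$. Take $\theta,c$ from Lemma 5 with $s=|r|$, and put $y_i=r\sigma_i+\theta$. For $0<H\le\bar H$, Lemma 2 gives $0<g_i\le\min\{p_i,\beta(1-p_i)\}$. By Lemma 5, the partial products of the factors $e^{y_iY_i-c\omega_i}$ form a supermartingale given $H$. For $H\le0$ all these factors equal $1$.

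There are at most $N$ steps and at most $M$ hits, so $\mathbb E_te^{\sum_iy_iY_i}\le e^{cM}$. By (5) and (6),
$$rU_t/\lambda\le\mathbb E_t\Big[\sum_iy_iY_i\ \Big|\ \omega\Big]+\theta\gamma .$$
Jensen's inequality now gives
$$\mathbb E_te^{rU_t/\lambda}\le e^{cM+\theta\gamma}\le\exp\big(\tfrac12r^2((1+\beta)M+\gamma)\big).$$
By Lemma 4, the conditioned program is $\frac12((1+\beta)M+\gamma)\lambda^2$-zCDP. The choice $\bar H=\infty$ proves part 2.

**Removing the conditioning.** For part 3 take $\bar H=H_0+\kappa^{-1}\ln(1/\delta)$. The event $H>\bar H$ has probability $\delta/2$ on both databases. Apply (2) with $\delta/2$ to the conditioned program, and add the probability of this event. ∎

*Proof of Theorem 1(a).* In both cases $\lambda\le\epsilon/4=\tau/2$, so $\gamma\lambda\le\epsilon/2$. If $\lambda\le\epsilon/(4M)$, part 1 of Theorem 7 gives $\epsilon$-differential privacy.

Otherwise $\epsilon/(4M)<\lambda\le2\epsilon'$, and so $\gamma<2M$. Part 2 gives $\rho$-zCDP with $\rho\le2M\lambda^2\le\epsilon^2/(4L)$. The privacy parameter in (2) is then at most
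$$\frac{\epsilon^2}{4L}+\epsilon\sqrt{1-\frac{\ln2}L}\ \le\ \epsilon\Big(1+\frac1{4L}-\frac{\ln2}{2L}\Big)\ \le\ \epsilon.\qquad∎$$

### 6.2 Integer noise

An integer window cannot be resized continuously. We shrink wide windows by a whole step, as in [1, 5], and leave narrow windows fixed. We then average over the cutoff between the two treatments.

*Proof of sufficiency in Theorem 1(b).* Put $R=\sqrt{ML}$, and let $\pi$ now denote the mass function of $u$. We have $\epsilon/\lambda=12\sqrt2\,R>16.97R$. Since $L>\ln2$, this gives $\lambda<1/14$.

**The case $L\le25M$.** Let $s=\min\{1/2,\sqrt{L/M}\}$. Then $s\ge7\lambda$, because $\sqrt{L/M}/\lambda>16L>7$. Also $sM\le R$ and $R\ge L/5$, so
$$4s^2M-s\epsilon/\lambda\le-12sR=-\min\{6R,12L\}\le-L .$$
Apply Lemma 6 with $\epsilon_1=\epsilon$ and average over $u$.

From now on assume $L>25M$. Then $R>5M$ and $M\lambda<\epsilon/84$.

**Wide windows.** Let $n_0=\lceil10M/\epsilon\rceil\le11M/\epsilon$. Let $u_0$ be the least $u$ whose window has at least $n_0$ points, so that $u_0\le(n_0-(b-a))/2$. Fix $u>u_0$ and a query. Let $p$ be its hit probability on $d$ with window $[A,B]$, and $p'$ its hit probability on $d'$ with window $[A+1,B-1]$.

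Adding the same noise to both answers shows that $p'\le p$, so $1-p\le1-p'$.

On $d'$, compare the probability of $S=A$ with that of each of the $n_0$ nearest points of $[A+1,B-1]$. This shows that it is at most $e^{\lambda n_0}p'/n_0\le1.14\,p'/n_0$. The same bound holds for $S=B$. Changing the database costs a factor $e^\lambda$, so $p\le e^\lambda(1+2.28/n_0)\,p'$.

There are at most $M$ hits, and $M\lambda+2.28M/n_0\le\epsilon/4$. Together with $\pi(u)\le e^{\epsilon/2}\pi(u-1)$, this gives
$$\pi(u)P^u(E)\le e^{3\epsilon/4}\,\pi(u-1)Q^{u-1}(E)\qquad(u>u_0).\tag{7}$$

**Averaging the cutoff.** Let $J=\lceil4/\epsilon\rceil$, and let $v$ be an integer with $u_0\le v<u_0+J$. Use (7) for $u>v$. For $u\le v$, use Lemma 6 with $s=1/2$ and $\epsilon_1=3\epsilon/4$. Only the term $\pi(v)Q^v(E)$ is used twice, so
$$P(E)\le e^{3\epsilon/4}\big(Q(E)+\pi(v)Q^v(E)\big)+\Pr[u\le v]\,e^{M-6.36R}.$$
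Averaged over the $J$ values of $v$, the first term is at most $e^{3\epsilon/4}(1+1/J)Q(E)\le e^\epsilon Q(E)$.

For each of these values,
$$\Pr[u\le v]\le e^{\epsilon v/2}\le\exp\big(2.75M+2-\epsilon(b-a)/4\big).$$
Since $3.75M+2\le1.15R$, the second term is at most $\exp(-5R-\epsilon(b-a)/4)$. By the gap assumption this is at most $e^{-L}<\delta$. ∎

## 7. Optimality

All lower bounds use two adjacent databases, $0$ and $1$, with transcript laws $P$ and $Q$ respectively.

### 7.1 The gap for integer noise

The obstruction is the narrowest nonempty window, which occurs at $u_*=-\lfloor(b-a)/2\rfloor$.

*Proof of necessity in Theorem 1(b).* The adversary repeats the query $q(d)=x-d$, for a large integer $x$. Let $p_u,p'_u$ be its hit probabilities on $0$ and $1$. Let $E$ be the event that the first $n$ queries miss and some later query hits. As $N\to\infty$,
$$P(E)\to\sum_{u\ge u_*}\pi(u)(1-p_u)^n,\qquad Q(E)\to\sum_{u\ge u_*}\pi(u)(1-p'_u)^n .$$

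Now let $x,n\to\infty$ with $np_{u_*}\to T>0$. By (4), $np_u\to Tr_u$ and $np'_u\to e^\lambda Tr_u$, for constants $r_u\ge r_{u_*}=1$. By dominated convergence, the two sums tend to limits $\bar P$ and $\bar Q$ with
$$\bar P\ge\pi(u_*)e^{-T},\qquad \bar Q\le e^{-\lambda T}\bar P .$$
Thus $(\epsilon,\delta)$-differential privacy forces
$$\delta\ge(1-e^{\epsilon-\lambda T})\,\pi(u_*)\,e^{-T}\qquad\text{for every }T>\epsilon/\lambda.\tag{8}$$

Take $T=18R$. Then $\lambda T>1.06\,\epsilon$, so $1-e^{\epsilon-\lambda T}\ge0.058\,\epsilon$. Also
$$\pi(u_*)\ge\tanh(\epsilon/4)\,e^{-\epsilon(b-a)/4}\ge0.24\,\epsilon\,e^{-\epsilon(b-a)/4}.$$
Hence $2e^{-L}=\delta\ge\frac{\epsilon^2}{75}\exp(-18R-\epsilon(b-a)/4)$, which rearranges to the claim. ∎

The derivation of (8) is valid for all $\tau,\lambda,\epsilon>0$. So the integer version has no pure guarantee that is uniform in $N$, whatever the gap.

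### 7.2 The pure bound for real noise

**Theorem 8.** *Let $\epsilon^*$ be the least pure privacy parameter of the real version. Then $\epsilon^*\ge(2M+1)\lambda$, with equality when $a=b$. If $\tau\ge2\lambda$, then $\epsilon^*\to2M\lambda+\tau$ as $b-a\to\infty$ with $M,\tau,\lambda$ fixed.*

*Proof.* The upper bounds follow from Theorem 7. For the lower bounds, the adversary asks $\frac{a+b}2+x-d$ for $n$ rounds, and then $\frac{a+b}2+x-1+d$ for $M$ rounds. Let $\omega$ consist of $n$ misses followed by $M$ hits.

Let $\pi$ be the density of $H$, and put $p=p(H,\lambda x)$ and $p'=p(H,\lambda x-\lambda)$. Then
$$P(\omega)=\int\pi\,(1-p)^n\,p'^M\,dH,\qquad Q(\omega)=\int\pi\,(1-p')^n\,p^M\,dH .$$
Let $x,n\to\infty$ with $ne^{-\lambda x}\to T>0$. By (3), $np\to T\sinh H$ and $np'\to e^\lambda T\sinh H$ for $H>0$. After multiplication by $n^M$, both integrands are bounded by $\pi\,e^{\lambda M}\sup_{y\ge0}y^Me^{-y}$. Dominated convergence therefore gives
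$$\epsilon^*\ge2M\lambda+\ln\frac{G(T)}{G(e^\lambda T)},\qquad G(T)=\int_0^\infty\pi(H)\,(T\sinh H)^Me^{-T\sinh H}\,dH .$$
The substitution $y=T\sinh H$ shows that $TG(T)\to\pi(0)\,M!$ as $T\to\infty$. So the logarithm tends to $\lambda$.

For the last claim, put $T=2T'e^{-H_0}$ and let $H_0\to\infty$. Then $G(T)$ tends to
$$\tilde G(T')=\frac\kappa2\int_0^\infty\min\{y/T',\,T'/y\}^\kappa\,y^{M-1}e^{-y}\,dy .$$
As $T'\to\infty$ we have $T'^{\kappa}\tilde G(T')\to\frac\kappa2\Gamma(M+\kappa)$. So $\ln\big(\tilde G(T')/\tilde G(e^\lambda T')\big)\to\kappa\lambda=\tau$. ∎

### 7.3 The limiting privacy curve

Let $\delta^*(\epsilon)$ be the least $\delta$ for which $\mathsf{ASV}_{\mathrm{bt}}$ is $(\epsilon,\delta)$-differentially private.

**Theorem 9.** *Fix $\tau>0$ and $\epsilon\ge0$. Let $M\to\infty$, with $\lambda\sqrt M\to\mu_0\in(0,\infty)$ and $\tanh(\lambda(b-a)/2)\to\beta\in[0,1]$. Then, in both the real and the integer version,*
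$$\frac{\delta^*(\epsilon)}{\Pr[A\le B]}\ \longrightarrow\ \delta_\mu(\epsilon),\qquad\text{where }\mu=\mu_0\sqrt{1+\beta}.$$

*Proof.* Call $u$ *regular* if $H>0$ and $|u|\le\lambda^{-1/2}$. The regular values have probability $\Pr[A\le B]-o(1)$, and $\Pr[A\le B]\ge1/2$. Uniformly over regular $u$, both $\tanh H$ and $\tanh(H+\lambda/2)$ tend to $\beta$.

**Upper bound.** If $H\le0$ then $P^u=Q^u$. So it suffices to show that
$$\limsup\ \sup_E\big(P^u(E)-e^\epsilon Q^u(E)\big)\le\delta_\mu(\epsilon)$$
along an arbitrary sequence of regular $u$, stream lengths, adversaries and adjacent databases.

Work under $P^u$. Let $z_i$ be the increments of the log-likelihood ratio, and let $V=\sum_i\mathbb E[z_i^2\mid\text{past}]$. The martingale $\sum_i(\omega_i-p_i)$ has mean zero, so its variance is at most $\mathbb E\sum_ip_i=\mathbb E\sum_i\omega_i\le M$. Hence $\sum_ip_i\le M+M^{2/3}$ with probability $1-o(1)$. On this event Lemma 3 gives $V\le\mu^2+o(1)$.

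Fix $\bar\mu>\mu$. While $V<\bar\mu^2$, append to the transcript a fresh bit, equal to $1$ with probability $e^\lambda/(1+e^\lambda)$ in the first run and $1/(1+e^\lambda)$ in the second. Each such bit adds $\lambda^2$ to $V$. The number of added bits is a function of the original transcript, and adding them cannot decrease the supremum above. For the extended transcript, $V\to\bar\mu^2$ in probability.

Every increment satisfies $|z_i|\le\lambda$ and $\mathbb E[e^{-z_i}\mid\text{past}]=1$. Taylor expansion gives
$$\mathbb E[z_i\mid\text{past}]=\big(\tfrac12+O(\lambda)\big)\,\mathbb E[z_i^2\mid\text{past}].$$
So the sum of the conditional means tends to $\bar\mu^2/2$ in probability, and the sum of the conditional variances tends to $\bar\mu^2$. By the martingale central limit theorem, $Z=\sum_iz_i$ converges in law to $\mathcal N(\bar\mu^2/2,\bar\mu^2)$. Hence $\mathbb E(1-e^{\epsilon-Z})_+\to\delta_{\bar\mu}(\epsilon)$. Now let $\bar\mu\downarrow\mu$.

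**Lower bound.** Let $k=\lceil\lambda^{-1/2}\rceil+1$ and $n=\lfloor M/2\rfloor$. The adversary asks $b+k+1-d$ until it has $n$ hits, and then $b+k+d$ until it has $n$ more. Let $N_1,N_2$ be the lengths of the two phases. For each $M$ we first let $N\to\infty$, so that both phases finish almost surely when $H>0$.

Fix a regular $u$, and let $p$ be the hit probability of the answer $b+k$. By (3) and (4), the hit probabilities $(p_1,p_2)$ of the two phases are $(e^{-\lambda}p,\,p)$ on database $0$ and $(p,\,e^{-\lambda}p)$ on database $1$. Moreover $p\le1/2$ and $p=(1+o(1))\,e^{-H}\sinh H$, so $1-p_j\to1/(1+\beta)$.

The variable $p_jN_j$ is a sum of $n$ independent rescaled geometric variables. Each has mean $1$, variance $1-p_j\ge1/2$, and third moment at most $6$. By the Berry–Esseen theorem, $\sqrt{n(1+\beta)}\,\ln(p_jN_j/n)$ tends in law to $\mathcal N(0,1)$, uniformly over regular $u$.

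The phases are independent given $u$. Therefore
$$W=\sqrt{n(1+\beta)/2}\ \ln(N_1/N_2)$$
tends in law to $\mathcal N(\mu/2,1)$ on database $0$, and to $\mathcal N(-\mu/2,1)$ on database $1$. Let $E$ be the event that both phases finish and $W>\epsilon/\mu$. It has probability zero when $H\le0$, so
$$P(E)-e^\epsilon Q(E)=\Pr[A\le B]\,\delta_\mu(\epsilon)+o(1).\qquad∎$$

In this regime, for fixed $\delta$, the parameter $\rho$ in part 3 of Theorem 7 tends to $\mu^2/2$. Since $\ln\delta_\mu(\epsilon)\sim-\epsilon^2/(2\mu^2)$ as $\epsilon\to\infty$, the coefficient $1+\beta$ of $M$ in that bound cannot be reduced by a constant factor. The case $\beta=1$ shows the same for the coefficient $2$ in part 2.

## 8. Related works

Between Thresholds is due to Bun, Steinke and Ullman [5]. They treat one hit, with a gap of order $\epsilon^{-1}\ln(1/(\epsilon\delta))$. Their algorithm also reveals on which side of the window each miss fell. The program of [1] does not reveal this, and our theorems do not cover that extra output.

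The proof in [1] applies advanced composition to liftings that bound a likelihood ratio in one direction only. Such a bound is not enough in general. A point mass is at most $e^\epsilon$ times a law that gives the same point probability $e^{-\epsilon}$, yet $n$ copies have privacy loss $n\epsilon$ with certainty. Later work uses symmetric liftings for this purpose [2]. Our argument does not use that step. Since (1) implies our sufficient condition, Theorem 1(b) also gives an independent proof of the statement in [1].

The strongest earlier analysis we know that applies to $\mathsf{ASV}_{\mathrm{bt}}$ is target charging [7]; see [14] for a recent refinement. Applied for each fixed $u$, it needs no gap and charges $2M+O(\sqrt{ML}+L)$ calls to a $\lambda$-private mechanism when $\lambda$ is small. Up to constants, this already gives the case $L\le25M$ of Theorem 1(b). For real noise, Theorem 1(a) lowers the required noise scale from order $(\sqrt{ML}+L)/\epsilon$ to order $\min\{M,\sqrt{ML}\}/\epsilon$, and allows $\delta=0$. For large $M$, Theorems 7 and 9 replace the count $2M$ by the asymptotically exact count $(1+\beta)M$.

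Pure guarantees are known for other programs. One can run ordinary Sparse Vector on the queries $-|q(d)-(a+b)/2|$, for which Lyu, Su and Li [12] give the bound $2M\lambda+\tau$ without resampling the threshold. Cohen et al. [8] discard private tests at a hidden random rate. They obtain a pure bound of the form $(2M+\gamma)\lambda$, and an approximate bound of advanced-composition order; see also [6]. Their idea is the closest to ours, since the random width of a narrow window acts much like their pass probability. Zhu and Wang [13] study Sparse Vector through Rényi divergences.

Our inequality (6) is an infinitesimal form of the usual threshold shift. The speed $\tanh H$ in Lemma 2 is what makes it work for windows of every width.

## 9. Concluding remarks

For real noise, the gap condition for $\mathsf{ASV}_{\mathrm{bt}}$ came from moving the thresholds by a fixed amount, and it can be dropped. For integer noise with the calibration of [1], a gap can be needed only when $\delta$ is exponentially small in $M$. The cause is that there is a narrowest nonempty window.

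Two quantities remain open. One is the second-order term of the integer gap, where our constants are $5$ and $18$. The other is the exact pure privacy parameter of the real version at intermediate gaps. Our proofs have not been machine-checked, and it would be interesting to express (6) as a rule of a relational program logic.

## Appendix. Omitted proofs

*Proof of Lemma 3.* The Laplace mechanism is $\lambda$-differentially private, so $|z|\le\lambda$. Also $\mathbb Ee^{-z}=p'+(1-p')=1$.

Let $z_0$ be the value of $z$ on a miss. We bound it in two ways. First,
$$|z_0|\le\frac{|p-p'|}{\min\{1-p,\,1-p'\}}\le\frac{(e^\lambda-1)\,p}{e^{-\lambda}(1-p)}\le\lambda e^{2\lambda}\frac p{1-p}.$$

Second, $|z_0|\le\lambda\tanh(H+\lambda/2)$. In the real version this holds because Lemma 2 gives $|\partial_X\ln(1-p)|\le\tanh H$. In the integer version, the two formulas in (4) agree at $|X|=H+\lambda/2$. They therefore define a continuous, piecewise smooth function of a real variable $X$. In the inner region, $|\partial_X\ln(1-p)|=\tanh|X|\le\tanh(H+\lambda/2)$. In the outer region it equals $p/(1-p)$, which is at most its value at the junction:
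$$\frac{e^{-\lambda/2}\sinh H}{\cosh(H+\lambda/2)}\le\tanh H .$$

Multiplying the two bounds gives $(1-p)z_0^2\le\lambda^2p\,e^{2\lambda}\tanh(H+\lambda/2)$. A hit contributes at most $\lambda^2p$ to $\mathbb Ez^2$. ∎

*Proof of Lemma 6.* If $H\le0$ then $P^u=Q^u$, so assume $H>0$. Consider one step under $P^u$, given the past, with $z$ as in Lemma 3. Since $\lambda\le1/14$, that lemma gives $\mathbb Ez^2\le2.16\,\lambda^2p$.

For $|x|\le1/2$ we have $e^x\le1+x+0.6x^2$. Applied to $\mathbb Ee^{-z}=1$, this gives $\mathbb Ez\le0.6\,\mathbb Ez^2$. With $k=s/\lambda\ge7$ we have $|kz|\le1/2$, so it also gives
$$\mathbb Ee^{kz}\le1+0.6\,(k+k^2)\,\mathbb Ez^2\le1+1.5\,s^2p .$$

Multiplying the hit term by $e^{-4s^2}$ lowers this expectation by at least
$$p\,e^{-1/2}\big(1-e^{-4s^2}\big)\ge4e^{-1/2}(1-e^{-1})\,s^2p\ge1.5\,s^2p,$$
where we used $4s^2\le1$. So the partial products of $e^{kz_i-4s^2\omega_i}$ form a supermartingale.

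It follows that $Z=\ln(P^u/Q^u)$ satisfies $\mathbb Ee^{kZ}\le e^{4s^2M}$. Finally, $P^u(E)\le e^{\epsilon_1}Q^u(E)+P^u[Z>\epsilon_1]$, and Markov's inequality bounds the last term by $\exp(4s^2M-s\epsilon_1/\lambda)$. ∎
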